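\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand*{\abs}[1]{\left|#1\right|}

\begin{document}

\title{On the Determination of the Noise Density\\
       by the Limiting Likelihood Ratios\\
       of Change-Point Type Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-phase regression with noise density $f$ and jump size $\gamma$, the
limiting likelihood ratio $Z_{\gamma,f}$ is the exponential of a two-sided
compound Poisson process. The shape of $f$ is known to disappear from it both
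as $\gamma\to0$ and as $\gamma\to\infty$. We ask whether the laws of
$Z_{\gamma,f}$ for all $\gamma>0$ determine $f$. In general they do not:
arbitrarily close to any regular density there are arbitrarily large families
of smooth, strictly positive, standardized densities for which these laws
coincide for every $\gamma$. Nevertheless, we show that the usual noise
densities, among them the log-concave ones, the Student ones and all finite
Gaussian mixtures, are determined among all regular densities. Finally, the
joint laws of the processes corresponding to two jump sizes always determine
$f$. Thus a regular location experiment is determined by its three-point
subexperiments, but not by its two-point ones.
\end{abstract}

\section{Introduction}

In the approach of Ibragimov and Khasminskii~\cite{IKh}, the asymptotic
properties of the maximum likelihood and Bayesian estimators are derived from
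a single object, the limiting likelihood ratio process. In regular models this
process depends on the law of the observations only through the Fisher
information. In change-point type models with a fixed jump size it involves
the whole noise density, which is the main reason why the limiting
distributions of the estimators are difficult to use. This paper is concerned
with the inverse problem: how much of the noise density do the limiting
likelihood ratios actually retain?

\subsection*{The process \boldmath$Z_{\gamma,f}$}

Let $f$ be a strictly positive density with mean $0$ and variance $1$. Take
Poisson processes $\Pi_+$ and $\Pi_-$ of intensity $1$ and random variables
$\varepsilon_k^\pm$ with density $f$, all of them independent, and for
$\gamma>0$ put
\begin{equation}
\label{proc}
\ln Z_{\gamma,f}(x)=\begin{cases}
\vphantom{\bigg)}\sum_{k=1}^{\Pi_+(x)}\ln\frac{f(\varepsilon_k^++\gamma)}
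{f(\varepsilon_k^+)}\,,&\text{if } x\geq 0,\\
\vphantom{\bigg)}\sum_{k=1}^{\Pi_-(-x)}\ln\frac{f(\varepsilon_k^--\gamma)}
{f(\varepsilon_k^-)}\,,&\text{if } x\leq 0.
\end{cases}
\end{equation}
After a rescaling of time, this is the limiting likelihood ratio of the
two-phase regression model with noise density $f$ and jump size $\gamma$ (see
Koul and Qian~\cite{KQ}).

Dachian and Negri proved in~\cite{DN} that, as $\gamma\to0$, the process
$Z_{\gamma,f}(y/I\gamma^2)$ converges to $\exp\{W(y)-\abs y/2\}$, where $W$ is
a two-sided Brownian motion and $I$ is the Fisher information of $f$. They
also noted that, as $\gamma\to\infty$, the process $Z_{\gamma,f}$ tends to the
indicator of a random interval whose law is free of $f$. So the two ends of
the family $(Z_{\gamma,f})_{\gamma>0}$ retain nothing of $f$ but the number
$I$, and one may wonder whether the rest of the family retains everything.

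We call two densities $f$ and $g$ \emph{equivalent}, and write $f\sim g$, if
$Z_{\gamma,f}$ and $Z_{\gamma,g}$ have the same law for each $\gamma>0$.
Equivalent densities give, at every jump size, the same limiting distributions
of the Bayesian and maximum likelihood estimators, the same limiting mean
squared errors and the same relative efficiencies. Our question is whether
$f\sim g$ implies $f=g$.

\subsection*{Related problems}

We have not met this question in the literature. Gushchin, Kordzakhia and
Novikov described in~\cite{GKN} all translation invariant experiments with
independent increments, and gave criteria for their convergence and
comparison. For the process~\eqref{proc} such a description involves the law
of the jumps, whereas our problem is to pass from the laws of the jumps to
$f$.

In the language of statistical experiments, $f\sim g$ means that the location
experiments generated by $f$ and $g$ have equivalent restrictions to every
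two-point set of parameters. It follows from the convolution criterion of
Boll (see Torgersen~\cite{Tor}) that the \emph{whole} location experiment
determines the density up to a shift. As for the two-point restrictions, Awan
and Dong~\cite{AD} reconstruct a symmetric log-concave density from the
trade-off functions between its translates, uniqueness being considered there
within the log-concave class. Nielsen and Okamura observe in~\cite{NO} that if
the density is even, then all the Csisz\'ar divergences between its translates
are symmetric, which amounts to the symmetry of all the processes
$Z_{\gamma,f}$.

The problem is also one of phase retrieval, akin to Matheron's covariogram
problem (see Averkov and Bianchi~\cite{AB}): by formula~\eqref{Fourier} below,
we are given the modulus of the Fourier transform of $f^{1/2+it}$ for every
$t\in\RR$. For a single function, the classical source of non-uniqueness is
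the reflection of a convolution factor (see Rosenblatt and
Seymour~\cite{RS}). The classical remedy is the triple correlation, which
determines compactly supported functions up to a shift, though not all
nonnegative integrable ones (see Jaming and Kolountzakis~\cite{JK}). We use
both ideas. The particular difficulty here is that a counterexample must work
for all the powers of one strictly positive function at once.

\subsection*{The results of the present paper}

We show first that the answer is negative (Theorem~\ref{T1}). There are
arbitrarily large families of distinct equivalent densities, which are smooth
and have bounded logarithmic derivatives, and such families exist in every
$L^1$-neighborhood of every regular density. Two equivalent densities may be
almost mutually singular. Also, all the processes $Z_{\gamma,f}$ may be
symmetric for a skewed $f$, so the converse of the observation of~\cite{NO} is
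false.

We show next that this cannot happen to the usual noise densities
(Theorem~\ref{T2}). No condition of shape or symmetry is imposed on the
competing density $g$, and $f$ itself may be asymmetric, heavy-tailed or
multimodal. Finally, the joint laws of the pairs
$(Z_{\gamma_1,f},Z_{\gamma_2,f})$ determine every regular density
(Theorem~\ref{T3}). Hence, for regular densities, the whole location
experiment can be replaced in the classical uniqueness theorem by its
three-point restrictions, and the number three is the smallest possible.

The theorems are stated and reduced to several lemmas in Section~\ref{MR}. The
lemmas are proved in Section~\ref{PL}.

\section{Determination of \boldmath$f$ by $Z_{\gamma,f}$}
\label{MR}

\subsection*{Regularity assumptions}

We denote by $\cF$ the class of \emph{regular} densities, that is, of strictly
positive, locally absolutely continuous densities $f$ with mean $0$, variance
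$1$ and $I=\int_\RR (f')^2/f<\infty$. The function $f'/f$ is called the
\emph{score}. Since $\int\abs{f'}\leq\sqrt I$, a regular density is bounded
and vanishes at infinity. H\"older's inequality with the weight $1+x^2$ shows
that $f^s$ is integrable for $s>1/3$.

Let $\varepsilon_f$ be a random variable with density $f$. For $\gamma\in\RR$
and $0<\re s<1$ put
$$
\Lambda_{\gamma,f}=\ln\frac{f(\varepsilon_f+\gamma)}{f(\varepsilon_f)}\,,
\qquad
H_f(\gamma,s)=\eb\,e^{s\Lambda_{\gamma,f}}
=\int_\RR f^s(x+\gamma)\,f^{1-s}(x)\;dx.
$$
We have $\eb Z_{\gamma,f}^s(1)=\exp\{H_f(\gamma,s)-1\}$ for $\gamma>0$, and
$H_f(-\gamma,s)=H_f(\gamma,1-s)$. Therefore $f\sim g$ if and only if
$H_f(\gamma,s)=H_g(\gamma,s)$ for all $\gamma\in\RR$ and $s\in(0,1)$, that is,
if and only if $\Lambda_{\gamma,f}$ and $\Lambda_{\gamma,g}$ have the same law
for each $\gamma\in\RR$. Dividing by $\gamma$ and letting $\gamma\to0$, we see
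that for $f,g\in\cF$
\begin{equation}
\label{score}
f\sim g\quad\Longrightarrow\quad
\frac{f'}{f}(\varepsilon_f)\text{ and }\frac{g'}{g}(\varepsilon_g)
\text{ have the same law}.
\end{equation}
We also write $\varphi_f(s,\omega)=\int_\RR f^s(x)\,e^{i\omega x}\,dx$.
Whenever $f^s$ and $f^{1-s}$ are integrable, Fubini's theorem gives
\begin{equation}
\label{Fourier}
\int_\RR H_f(\gamma,s)\,e^{i\omega\gamma}\;d\gamma
=\varphi_f(s,\omega)\,\varphi_f(1-s,-\omega).
\end{equation}

\subsection*{Densities which are not determined}

\begin{theorem}
\label{T1}
Let $f_0\in\cF$, $n\geq1$ and $\eta>0$.
\begin{enumerate}
\item[(i)] There exist $2^n$ distinct, mutually equivalent densities in $\cF$
which are infinitely differentiable, have bounded scores, and lie at
$L^1$-distance less than $\eta$ from $f_0$.
\item[(ii)] If $f_0$ is even, these densities $f$ can be chosen so that their
third moments are distinct and nonzero, while $Z_{\gamma,f}(\cdot)$ and
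$Z_{\gamma,f}(-\,\cdot)$ have the same law for every $\gamma>0$.
\item[(iii)] There exist equivalent densities $f,g\in\cF$ with
$\int_\RR\abs{f-g}>2-\eta$.
\end{enumerate}
\end{theorem}

The construction is explicit. Put $P(z)=z^{-1}-z+z^2$ and, for a vector of
signs $\kappa=(\kappa_0,\ldots,\kappa_{n-1})\in\{-1,1\}^n$, put
$$
P_\kappa(z)=\prod_{j=0}^{n-1}P\bigl(z^{\kappa_j4^j}\bigr)
=\sum_{k\in\ZZ}c_{\kappa,k}\,z^k.
$$
Given $\delta>0$ and a function $h$, define
$$
h_\kappa(x)=\sum_{k\in\ZZ}c_{\kappa,k}\,h(x-k\delta).
$$
We say that a density $h$ is \emph{$(n,\delta)$-admissible} if it is strictly
positive and infinitely differentiable, has a bounded score and exponentially
decreasing tails, and if $\RR$ splits into intervals of length at least
$4^n\delta$ on each of which $h$ coincides with some $\delta$-periodic
function. The point is that on such densities the linear map $h\mapsto
h_\kappa$ commutes with taking powers.

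\begin{lemma}
\label{L1}
Let $h$ be $(n,\delta)$-admissible. Then each $h_\kappa$ is a strictly
positive, infinitely differentiable density with a bounded score, and for
every $x$ we have $h_\kappa(x)=h(y)$ for some $y$ with $\abs{y-x}<4^n\delta$.
The function $H_{h_\kappa}$, the mean and the variance of $h_\kappa$ do not
depend on $\kappa$. The third central moment of $h_\kappa$ equals that of $h$
plus $6\delta^3\sum_j\kappa_j64^j$. If $h$ is even, then
$H_{h_\kappa}(\gamma,s)$ is even in $\gamma$.
\end{lemma}

\begin{lemma}
\label{L2}
{\rm(a)} Let $w$ be a strictly positive density with exponentially decreasing
tails such that $\ln w$ is Lipschitz, and fix $n$. There exist
$(n,\delta)$-admissible densities $h^{(\delta)}$, $\delta>0$, even if $w$ is
even, such that $h^{(\delta)}/w\to1$ uniformly on $\RR$ as $\delta\to0$.

{\rm(b)} For every $\eta>0$ there exists a $(1,1)$-admissible density $h$ such
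that $\int_\RR\abs{h_{1}-h_{-1}}>2-\eta$.
\end{lemma}

Let us deduce Theorem~\ref{T1}. Restrict $f_0$ to a large symmetric interval,
normalize it, and convolve it with a centered Laplace density of small
variance. This gives a density $w$ as in Lemma~\ref{L2}(a), even if $f_0$ is
even, and arbitrarily close to $f_0$ in $L^1\bigl((1+x^2)\,dx\bigr)$. By the
two lemmas, $h^{(\delta)}_\kappa/w\to1$ uniformly. So the $2^n$ densities
$h^{(\delta)}_\kappa$ can also be made arbitrarily close to $f_0$ in this
space, and their common mean and variance are then close to $0$ and $1$. One
and the same affine change of variable, close to the identity, brings all of
them into $\cF$, and it preserves both the equivalence and the mutual
$L^1$-distances. The sums $\sum_j\kappa_j64^j$ being distinct and nonzero, we
obtain (i) and (ii). The same standardization applied to the densities of
Lemma~\ref{L2}(b) gives~(iii).

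Note that the coincidence is not only asymptotic. In the model
$Y_i=\gamma\,\1_{\{X_i>\theta\}}+\varepsilon_i$, with a known $\gamma$ and
i.i.d.\ errors independent of the design, the law of the likelihood ratio
process in $\theta$ depends on $f$ only through the laws of
$\Lambda_{\pm\gamma,f}$. It is therefore the same for equivalent densities at
every sample size.

\subsection*{Densities which are determined}

For $p\in\RR$, we call $f$ \emph{$p$-unimodal} if $f(x)\,e^{-px}$ strictly
increases up to some point and strictly decreases after it. For $p=0$ this is
the usual strict unimodality. We consider the following two conditions, one on
the score and one on the tails.

\begin{enumerate}
\item[(S)] There exist $p,m\in\RR$ such that $f(x)\,e^{-px}\to0$ as $\abs
x\to\infty$, and a version of $\sigma=f'/f-p$ is positive on $(-\infty,m)$,
negative on $(m,\infty)$, nonincreasing on an open interval $U\ni m$, and
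satisfies
\begin{equation}
\label{small}
\pb\bigl\{\varepsilon_f\notin U,\
\sigma(m+r)<\sigma(\varepsilon_f)<\sigma(m-r)\bigr\}=o(r)
\quad\text{as } r\downarrow0.
\end{equation}
\item[(T)] The density $f$ is strictly unimodal, and
$$
\liminf_{\abs x\to\infty}\frac{\abs{\ln f(x)}}{\abs x}=0
\quad\text{or}\quad
\limsup_{\abs x\to\infty}\frac{\abs{\ln f(x)}}{\abs x}=\infty.
$$
\end{enumerate}

\begin{theorem}
\label{T2}
Let $f\in\cF$ satisfy {\rm(S)} or {\rm(T)}. If $g\in\cF$ and $g\sim f$, then
$g=f$.
\end{theorem}

Roughly speaking, condition (S) requires that the score cross some level $p$
just once. It holds for the following densities of $\cF$.

\begin{itemize}
\item All log-concave densities. Take $U=\RR$ and any $p$ which lies strictly
between the limits of the score at $\pm\infty$ and is not its value on an
interval. In particular, the Gaussian density is characterized by its
processes, although by Theorem~\ref{T1} it is a limit of densities which are
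not.
\item All densities of class $C^2$ having a single critical point $m$, with
$f''(m)<0$ and $\liminf_{\abs x\to\infty}\abs{xf'(x)/f(x)}>0$, for instance
the Student densities. Take $p=0$. For small $r$ the event in~\eqref{small}
implies $\abs{\varepsilon_f}>c/r$ with a constant $c>0$, so its probability is
$O(r^2)$.
\item All finite Gaussian mixtures, whatever the number of modes. Here the
score tends to $\mp\infty$ at $\pm\infty$, and its derivative has a negative
limit at $+\infty$, where one component dominates. So any sufficiently large
negative $p$ will do, the event in~\eqref{small} being empty for small $r$.
\end{itemize}

Condition (T) puts no further restriction on the score. It covers every
strictly unimodal regular density except those satisfying $e^{-C\abs x}\leq
f(x)\leq e^{-c\abs x}$ for some $c,C>0$ and all large $\abs x$.

When $g$ is known to have the same kind of shape as $f$, there is an explicit
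inversion formula (see~\eqref{inversion} below), which yields the following
lemma.

\begin{lemma}
\label{L3}
Let $f,g\in\cF$ be equivalent and $p$-unimodal, and let $f(x)\,e^{-px}\to0$ as
$\abs x\to\infty$. Then $g=f$.
\end{lemma}

The main task is thus to exclude oscillating competitors, such as those of
Theorem~\ref{T1}. In the next three lemmas $f,g\in\cF$ and $g\sim f$.

\begin{lemma}
\label{L4}
If $f$ satisfies {\rm(S)}, then $g$ is $p$-unimodal with the same $p$.
\end{lemma}

\begin{lemma}
\label{L5}
If $f$ is strictly unimodal and $\liminf_{x\to+\infty}\abs{\ln f(x)}/x=0$,
then $g$ is strictly unimodal.
\end{lemma}

\begin{lemma}
\label{L6}
If $f$ is strictly unimodal and $\limsup_{x\to+\infty}\abs{\ln
f(x)}/x=\infty$, then $g=f$.
\end{lemma}

Under (S), Theorem~\ref{T2} follows from Lemmas~\ref{L3} and~\ref{L4}. Under
(T), we may suppose that the condition is met by the right tail, since
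reflecting both densities preserves their equivalence. The theorem then
follows from Lemmas~\ref{L3} and~\ref{L5}, or from Lemma~\ref{L6}.

Conditions (S) and (T) are only claimed to be sufficient. We do not know
whether the conclusion of Theorem~\ref{T2} holds for every unimodal, or for
every real analytic, density of $\cF$.

\subsection*{Two jump sizes}

Formula~\eqref{proc} defines the processes $Z_{\gamma,f}$ for all $\gamma$ on
one probability space, using the same $\Pi_\pm$ and $\varepsilon_k^\pm$. So we
can consider their joint laws, and then the ambiguity disappears entirely.

\begin{theorem}
\label{T3}
Let $f,g\in\cF$. If the pairs $(Z_{\gamma_1,f},Z_{\gamma_2,f})$ and
$(Z_{\gamma_1,g},Z_{\gamma_2,g})$ have the same law for all
$\gamma_1,\gamma_2>0$, then $f=g$.
\end{theorem}

Indeed, let $s_1,s_2,s_3>0$ and $s_1+s_2+s_3=1$. The Hellinger integral
\begin{equation}
\label{triple}
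\int_\RR f^{s_1}(x+\gamma_1)\,f^{s_2}(x+\gamma_2)\,f^{s_3}(x+\gamma_3)\;dx
\end{equation}
is equal to $1+\ln\eb\bigl[Z_{\gamma_1,f}^{s_1}(1)\,
Z_{\gamma_2,f}^{s_2}(1)\bigr]$ when $\gamma_1,\gamma_2>0=\gamma_3$. By
translation, permutation and continuity, the hypothesis implies
that~\eqref{triple} is the same for $f$ and $g$ for all real
$\gamma_1,\gamma_2,\gamma_3$. This is precisely the equivalence of all the
three-point restrictions of the two location experiments.

\begin{lemma}
\label{L7}
If all the integrals~\eqref{triple} coincide for $f,g\in\cF$, then there
exists $\omega_0>0$ such that $\varphi_f(n,\omega)=\varphi_g(n,\omega)$ for
all integers $n\geq1$ and all $\abs\omega<\omega_0$.
\end{lemma}

Now fix $t>0$. The continuous function $y\mapsto(y-t)_+/y$ is a uniform limit
of polynomials on $[0,\max f+\max g]$. So, by Lemma~\ref{L7}, the Fourier
transforms of $(f-t)_+$ and $(g-t)_+$ coincide on $(-\omega_0,\omega_0)$. These
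two functions have compact supports, so their transforms are entire, and hence
$(f-t)_+=(g-t)_+$. Letting $t\to0$ we obtain Theorem~\ref{T3}.

\section{Proofs of the lemmas}
\label{PL}

\subsection*{Proof of Lemma~\ref{L1}}

The coefficients of both $P(z)$ and $P(1/z)$, in the order of increasing
exponents, are $1,-1,1$. The exponents of the product of the first $j$ factors
of $P_\kappa$ span an interval of length $3(1+\cdots+4^{j-1})=4^j-1$, while
those of the next factor are at least $4^j$ apart. By induction, the
coefficients of the product alternate:
$$
P_\kappa(z)=z^{k_0}-z^{k_1}+\cdots+z^{k_{2r}},\qquad
k_0<k_1<\cdots<k_{2r},
$$
where $k_{2r}-k_0=4^n-1$ and $k_0<0<k_{2r}$.

Fix $x$. The points $x-k_j\delta$ are congruent modulo $\delta$ and lie in at
most two consecutive intervals of the partition associated with $h$. So the
sequence $h(x-k_j\delta)$, $0\leq j\leq2r$, has the form
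$a,\ldots,a,b,\ldots,b$. Its alternating sum is $a$ if the first block has odd
length, and $b$ otherwise. The same rule applies to the sequence
$a^s,\ldots,a^s,b^s,\ldots,b^s$. Hence $h_\kappa(x)$ is one of the values
$h(x-k_j\delta)$, and
\begin{equation}
\label{commute}
(h_\kappa)^s=(h^s)_\kappa\quad\text{for all } s>0.
\end{equation}
In particular $h_\kappa>0$. It is a density because $P_\kappa(1)=1$, and it is
clearly smooth. Since $\ln h$ is Lipschitz, each $\abs{h'(x-k_j\delta)}$ is at
most a constant times $h_\kappa(x)$, so the score of $h_\kappa$ is bounded.

All the positive powers of $h$ are integrable, and~\eqref{commute} gives
$\varphi_{h_\kappa}(s,\omega)=P_\kappa(e^{i\delta\omega})\,
\varphi_h(s,\omega)$. By~\eqref{Fourier}, for $s\in(0,1)$ the Fourier
transform of the continuous function $H_{h_\kappa}(\cdot,s)$ is
$$
\bigl|P_\kappa(e^{i\delta\omega})\bigr|^2\,
\varphi_h(s,\omega)\,\varphi_h(1-s,-\omega).
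$$
Changing a sign $\kappa_j$ replaces one factor of
$P_\kappa(e^{i\delta\omega})$ by its complex conjugate, so this expression
does not depend on $\kappa$. If $h$ is even, it is even in $\omega$, and then
$H_{h_\kappa}$ is even in $\gamma$.

Finally, $P(e^t)=1+2t^2+t^3+O(t^4)$, and so
$$
\ln P_\kappa(e^{\delta t})=2\delta^2t^2\sum_j16^j
+\delta^3t^3\sum_j\kappa_j64^j+O(t^4).
$$
This is the difference between the cumulant generating functions of $h_\kappa$
and $h$, which proves the assertions about the moments.

\subsection*{Proof of Lemma~\ref{L2}}

(a) Let $\chi$ be an even, infinitely differentiable, $\delta$-periodic
function with values in $[0,1]$, equal to $1$ near $\delta\ZZ$ and to $0$ near
$\delta(\ZZ+1/2)$. Put $d=(4^{n+1}+1/2)\,\delta$, and define step functions
$u$ and $v$ by setting, on $\bigl[(j-1)d,(j+1)d\bigr)$,
$$
u=w(jd)\ \text{ if $j$ is even},\qquad v=w(jd)\ \text{ if $j$ is odd}.
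$$
Let $h^{(\delta)}=c\,\bigl(\chi u+(1-\chi)v\bigr)$, where $c$ is the
normalizing constant.

The function $u$ jumps only at the odd multiples of $d$, near which $\chi=0$,
and $v$ jumps only at the even multiples of $d$, near which $1-\chi=0$. So
$h^{(\delta)}$ is infinitely differentiable, with derivative
$c\,\chi'(u-v)$. It coincides with a $\delta$-periodic function on each
interval $[jd,(j+1)d)$, and it is even if $w$ is. If $C$ is the Lipschitz
constant of $\ln w$, then $u/w$ and $v/w$ lie between $e^{-Cd}$ and $e^{Cd}$.
This shows that $h^{(\delta)}$ has a bounded score and exponentially
decreasing tails, and that $h^{(\delta)}/w\to1$ uniformly.

\bigskip

(b) Take $n=\delta=1$, so that $d=33/2$, and take any $w$ as in (a). Let
$\rho$ be the smooth density proportional to $\chi\,\1_{[9/2,\,17/2]}$. For
$0<t<1$ the density $h=(1-t)\rho+t\,h^{(1)}$ is $(1,1)$-admissible: it suffices
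to add $9/2$ and $17/2$ to the points of the partition. The density $\rho$
consists of four consecutive integer translates of a function supported in an
interval of length $1$. Since
\begin{align*}
P(z)\,(1+z+z^2+z^3)&=z^{-1}+1+z^2+z^5,\\
P(1/z)\,(1+z+z^2+z^3)&=z^{-2}+z+z^3+z^4,
\end{align*}
the functions $\rho_1$ and $\rho_{-1}$ are densities with disjoint supports.
Hence $\int\abs{h_1-h_{-1}}\geq2-4t$, and it remains to take $t$ small.

\subsection*{Proof of Lemma~\ref{L3}}

Let $m$ be the mode of $\psi(x)=f(x)\,e^{-px}$, and let $\gamma>0$. The
difference $\psi(x+\gamma)-\psi(x)$ is positive for $x\leq m-\gamma$, negative
for $x\geq m$, and strictly decreasing in between. Denote by $a(\gamma)$ its
only zero, and put $b(\gamma)=a(\gamma)+\gamma$. The intervals
$[a(\gamma),b(\gamma)]$ are upper level sets of $\psi$, so they are nested.
Thus $a$ decreases, $b$ increases, both are Lipschitz, and $a(0+)=m$.

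We have $\{\Lambda_{\gamma,f}>p\gamma\}=\{\varepsilon_f<a(\gamma)\}$. Denoting
by $F$ the distribution function of $f$, we get
\begin{align*}
\alpha(\gamma)&:=\pb\{\Lambda_{\gamma,f}>p\gamma\}=F\bigl(a(\gamma)\bigr),\\
\beta(\gamma)&:=\eb\bigl[e^{\Lambda_{\gamma,f}}\,
\1_{\{\Lambda_{\gamma,f}>p\gamma\}}\bigr]=F\bigl(b(\gamma)\bigr).
\end{align*}
Since $f(b)=e^{p\gamma}f(a)$, for almost all $\gamma$ we have
$\alpha'=f(a)\,a'$ and $\beta'=e^{p\gamma}f(a)\,(a'+1)$. Therefore
\begin{equation}
\label{inversion}
f\bigl(a(\gamma)\bigr)=e^{-p\gamma}\beta'(\gamma)-\alpha'(\gamma)
\ \text{ a.e.},\qquad
a(\gamma)=m+\int_0^\gamma\frac{\alpha'(t)\;dt}{e^{-pt}\beta'(t)-\alpha'(t)}\,.
\end{equation}

The same formulae hold for $g$, with the same $\alpha$ and $\beta$ and with
some $m+c$ in place of $m$. By continuity, $g(x+c)=f(x)$ at all the points
$x=a(\gamma)$ and $x=b(\gamma)$. As $\psi$ vanishes at both infinities, every
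$x\ne m$ is such a point. Finally, $c=0$ because both means are zero.

\subsection*{Proof of Lemma~\ref{L4}}

We introduce a quantity which is the same for equivalent densities, and to
which every crossing of the level $p$ by the score contributes a definite
amount. Then we show that the single crossing of $f$ leaves no room for
additional crossings of $g$. The idea of bounding a functional from below by
the cost of its transitions comes from the work of Modica and
Mortola~\cite{MM}.

\medskip
\noindent\emph{Step 1: invariants.}
Let $P_f$ and $P_g$ be the measures with densities $f$ and $g$. Put
$\tau=g'/g-p$ at the points where $g$ is differentiable, $S=\{\tau>0\}$ and
$M=f(m)$. By~\eqref{score}, the law of $\tau$ under $P_g$ is that of $\sigma$
under $P_f$. In particular, $\tau\ne0$ almost everywhere,
$u_0:=P_g(S)=P_f\bigl((-\infty,m)\bigr)$ lies in $(0,1)$, and
\begin{equation}
\label{rise}
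\int_Sg'=\int_S(\tau+p)\;dP_g=\int_{-\infty}^mf'=M.
\end{equation}

Let $Q$ be the nonincreasing function on $(0,1)$ having this common law under
the Lebesgue measure, and put $L(u)=-\int_{u_0}^uQ$. The function $L$ is
continuous and convex on $[0,1]$, vanishes at $u_0$, and is positive
elsewhere. For any Borel set $B$ we have $\int_{S\triangle
B}\abs\tau\,dP_g=\int_S\tau\,dP_g-\int_B\tau\,dP_g$. So, by the
Neyman--Pearson lemma,
\begin{equation}
\label{NP}
L(u)=\min\biggl\{\int_{S\triangle B}\abs\tau\;dP_g\ :\ P_g(B)=u\biggr\},
\end{equation}
and the same is true with $P_f$, $\sigma$ and $(-\infty,m)$ in place of $P_g$,
$\tau$ and $S$. For $0<v\leq\min(u_0,1-u_0)$ put
$$
\Psi(v)=\min_{0\leq t\leq1}\int_0^1L\bigl(u_0+v(t-k)\bigr)\;dk>0.
$$
By the convexity of $L$, the ratio $\Psi(v)/v$ is nondecreasing.

For $\gamma>0$ let $J_\pm(x)=\int_0^\gamma e^{-pt}\,(\tau_\pm g)(x+t)\,dt$,
where $\tau_\pm$ are the positive and negative parts of $\tau$. Then
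$J_+(x)-J_-(x)=e^{-p\gamma}g(x+\gamma)-g(x)$, and hence
$$
\Delta(\gamma):=\int_\RR\min(J_+,J_-)\;dx
=\int_0^\gamma e^{-pt}\,dt\int\tau_+\,dP_g
-\eb\bigl(e^{\Lambda_{\gamma,g}-p\gamma}-1\bigr)_+.
$$
The right-hand side shows that $\Delta(\gamma)$ is unchanged when $g$ and
$\tau$ are replaced by $f$ and $\sigma$.

\medskip
\noindent\emph{Step 2: an upper bound, using $f$.}
Fix $M'>M$ and put $D(r)=\bigl|\int_m^{m+r}\sigma f\bigr|$. We claim that
\begin{equation}
\label{DL}
D(r)\leq L(u_0+M'r)\quad\text{for all sufficiently small }\abs r.
\end{equation}
Let $r>0$, the other case being symmetric, and let $P_f(B)=u_0+M'r$. The set
$B\cap(m,\infty)$ has measure at least $M'r$. Remove from it the points
$x\notin U$ with $\sigma(x)>\sigma(m+r)$. By~\eqref{small}, for small $r$ the
remaining set $E$ has measure at least $P_f\bigl((m,m+r)\bigr)=Mr+o(r)$. We
have $\abs\sigma\geq\abs{\sigma(m+r)}$ on $E\setminus(m,m+r)$, and the
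opposite inequality on $(m,m+r)$. So $\int_E\abs\sigma\,dP_f\geq D(r)$,
and~\eqref{DL} follows from~\eqref{NP}.

When computed for $f$, the function $\min(J_+,J_-)$ vanishes outside
$(m-\gamma,m)$. At the point $m-k\gamma$, $0<k<1$, we have $J_+\leq
e^{\abs p\gamma}D(-k\gamma)$ and $J_-\leq e^{\abs
p\gamma}D\bigl((1-k)\gamma\bigr)$. Given $t\in[0,1]$, we use the first bound
for $k<1-t$ and the second for $k>1-t$. Applying~\eqref{DL} and minimizing
over $t$, we get
\begin{equation}
\label{upper}
\Delta(\gamma)\leq e^{\abs p\gamma}\,\gamma\,\Psi(M'\gamma)
\quad\text{for all sufficiently small }\gamma.
\end{equation}

\medskip
\noindent\emph{Step 3: a lower bound, using $g$.}
Let $K_1,\ldots,K_q$ be disjoint compact intervals such that, at the two ends
of each of them, $\tau$ is defined and has strictly opposite signs. Put
$N=\sum_j\min_{K_j}g$. With $\psi(x)=g(x)\,e^{-px}$, let
$$
A=\{J_+>J_-\}=\bigl\{x:\psi(x+\gamma)>\psi(x)\bigr\},\qquad
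\theta(y)=\frac1\gamma\int_{y-\gamma}^y\1_A(x)\;dx,
$$
and $u(k)=P_g\{\theta>k\}$. By Fubini's theorem and~\eqref{NP},
\begin{align*}
\Delta(\gamma)&=\int_AJ_-+\int_{\RR\setminus A}J_+
\geq e^{-\abs p\gamma}\,\gamma
\int\bigl(\tau_-\,\theta+\tau_+\,(1-\theta)\bigr)\;dP_g\\
&=e^{-\abs p\gamma}\,\gamma\int_0^1\!\int_{S\triangle\{\theta>k\}}
\abs\tau\;dP_g\;dk
\geq e^{-\abs p\gamma}\,\gamma\int_0^1L\bigl(u(k)\bigr)\;dk.
\end{align*}

If $\tau(y)>0$, then $\psi(x)<\psi(y)<\psi(x')$ for all $x<y<x'$ close enough
to $y$, and so $\theta(y)=1$ for small $\gamma$. Likewise, if $\tau(y)<0$,
then $\theta(y)=0$ for small $\gamma$. Thus, for small $\gamma$, the function
$\theta$ takes both values $0$ and $1$ on each $K_j$. It is Lipschitz with
constant $1/\gamma$, so for $0\leq k<k'\leq1$ the set $K_j\cap\{k<\theta\leq
k'\}$ has length at least $\gamma(k'-k)$. Consequently,
$$
u(k)-u(k')\geq N\gamma\,(k'-k).
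$$
Choose $t\in[0,1]$ such that $u\geq u_0$ on $[0,t)$ and $u\leq u_0$ on
$(t,1]$. For every $k\ne t$ the point $u_0+N\gamma(t-k)$ then lies between
$u_0$ and $u(k)$. Since $L$ is monotone on each side of $u_0$, we obtain
\begin{equation}
\label{lower}
\Delta(\gamma)\geq e^{-\abs p\gamma}\,\gamma\,\Psi(N\gamma)
\quad\text{for all sufficiently small }\gamma.
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.}
If $N>M$, we can take $M'\in(M,N)$. Then~\eqref{upper} and~\eqref{lower} give
$N/M'\leq\Psi(N\gamma)/\Psi(M'\gamma)\leq e^{2\abs p\gamma}$ for all small
$\gamma$, which is impossible. So $N\leq M$.

Let $\Gamma$ be the set of points in every neighborhood of which $\tau$ takes
both positive and negative values. Choosing the intervals $K_j$ in small
neighborhoods of finitely many such points, we get
\begin{equation}
\label{perimeter}
\sum_{x\in\Gamma}g(x)\leq M.
\end{equation}
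As $g$ is continuous and positive, $\Gamma$ is locally finite. On each
component of $\RR\setminus\Gamma$ the sign of $\tau$ is constant almost
everywhere. So $S$ is, up to a null set, the union of some of these
components, say $(a_i,b_i)$. With the convention $g(\pm\infty)=0$,
relations~\eqref{rise} and~\eqref{perimeter} yield
$$
M=\sum_i\bigl(g(b_i)-g(a_i)\bigr)\leq M-\sum_ig(a_i).
$$
Hence no $a_i$ is finite. So there is just one such component, $(-\infty,b)$,
and $b$ is finite because $M>0$. Thus $\tau>0$ almost everywhere to the left
of $b$ and $\tau<0$ almost everywhere to the right of it, which proves the
lemma.

\subsection*{Proof of Lemma~\ref{L5}}

For every $n$ there is an interval $[x_n-n,x_n+2n]$, lying to the right of the
mode, on which $\ln f$ decreases by less than $1/n$. Indeed, otherwise
$\abs{\ln f(x)}$ would grow at least linearly. Let $U_n$ be uniform on $[0,n]$
and independent of $\varepsilon_f$ and $\varepsilon_g$. Using the equivalence
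with the random jump size $x_n+U_n$, we see that
$$
\ln\frac{f(\varepsilon_f+x_n+U_n)}{f(x_n)}-\ln f(\varepsilon_f)
\quad\text{and}\quad
\ln\frac{g(\varepsilon_g+x_n+U_n)}{f(x_n)}-\ln g(\varepsilon_g)
$$
have the same law. The first variable tends to $-\ln f(\varepsilon_f)$ in
probability. As for the second, the total variation distance between the laws
of $(\varepsilon_g,\varepsilon_g+U_n)$ and $(\varepsilon_g,U_n)$ is at most
$\eb\abs{\varepsilon_g}/n$. So, putting
$V_n=\ln\bigl(g(x_n+U_n)/f(x_n)\bigr)$, we find that $V_n-\ln
g(\varepsilon_g)$ converges in law to $-\ln f(\varepsilon_f)$. The sequence
$V_n$ is therefore tight. Passing to a subsequence, we get a variable $V$,
independent of $\varepsilon_g$, such that $V-\ln g(\varepsilon_g)$ has the law
of $-\ln f(\varepsilon_f)$.

Since $\int\sqrt f<\infty$, it follows that $\eb\,e^{V/2}<\infty$ and
$$
\varphi_f(1/2-it,0)=\varphi_g(1/2-it,0)\;\eb\,e^{(1/2+it)V},\qquad t\in\RR.
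$$
On the other hand, formula~\eqref{Fourier} with $s=1/2-it$ and $\omega=0$
shows that $\varphi_f(1/2-it,0)$ and $\varphi_g(1/2-it,0)$ have the same
modulus, which is nonzero for small $t$. So $\bigl|\eb\,e^{(1/2+it)V}\bigr|=1$
in a neighborhood of $t=0$. Thus $e^{v/2}\,\pb(V\in dv)$ is a probability law
whose characteristic function has modulus $1$ near the origin. Such a law is
degenerate, and since $\eb\,e^{V/2}=1$, we have $V=0$.

So $f(\varepsilon_f)$ and $g(\varepsilon_g)$ have the same law, and in
particular $\max f=\max g$. By~\eqref{score} and the unimodality of $f$,
$$
\int_\RR\abs{g'}=\int_\RR\abs{f'}=2\max f=2\max g.
$$
Hence $g$ is monotone on each side of a point of maximum. It has no interval
of constancy, because the law of $f(\varepsilon_f)$ has no atoms.

\subsection*{Proof of Lemma~\ref{L6}}

Let $m$ be the mode and $F$ the distribution function of $f$. For every $n$
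there is an interval of length $1/n$, lying to the right of $m$, on which $\ln
f$ decreases by at least $2n$. Indeed, otherwise $\abs{\ln f(x)}$ would grow
at most linearly. Let $x_n$ be the point at which half of this decrease is
reached. Then $x_n\to+\infty$, and $\ln f(x_n+y)-\ln f(x_n)$ tends to
$+\infty$ for $y<0$ and to $-\infty$ for $y>0$.

Fix $a\in\RR$. The variable $\Lambda_{x_n-a,f}-\ln f(x_n)$ tends to $+\infty$
on $\{\varepsilon_f<a\}$ and to $-\infty$ on $\{\varepsilon_f>a\}$. By the
equivalence, the variable $\Lambda_{x_n-a,g}-\ln f(x_n)$ tends to infinity in
absolute value in probability, and it is positive with probability tending to
$F(a)$. Adding the fixed variable $\ln g(\varepsilon_g)$ does not affect this,
and so
$$
\int_\RR g(x+a)\,\1_{\{g(x+x_n)>f(x_n)\}}\;dx\to F(a).
$$
These indicators do not depend on $a$, and along a subsequence they converge
weakly-$*$ in $L^\infty$ to a function $u$ with values in $[0,1]$. We obtain
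\begin{equation}
\label{edge}
\int_\RR g(x+a)\,u(x)\;dx=F(a)\quad\text{for all }a\in\RR.
\end{equation}

Let us call points $a<m<b$ \emph{partners} if $f(a)=f(b)$. For partners we
have
$$
F(b)-F(a)=\eb\bigl(e^{\Lambda_{b-a,f}}-1\bigr)_+
=\int_\RR\bigl(g(x+b)-g(x+a)\bigr)_+\;dx,
$$
while by~\eqref{edge} the left-hand side is also the integral of
$\bigl(g(x+b)-g(x+a)\bigr)u(x)$. So, for all $x$ outside a null set,
\begin{align*}
u(x)>0\quad&\Longrightarrow\quad g(x+a)\leq g(x+b),\\
u(x)<1\quad&\Longrightarrow\quad g(x+b)\leq g(x+a).
\end{align*}
By the continuity of $g$, one null set serves for all the pairs of partners.

Suppose that $u(x)<1$ and $u(x+d)>0$ for two points $x<x+d$ outside this null
set. Given $b>m$, let $a$ be its partner, and let $b'>b$ be the partner of
$a-d$. Then
$$
g(x+b)\leq g(x+a)=g\bigl((x+d)+(a-d)\bigr)\leq g(x+d+b').
$$
Iterating the map $b\mapsto b'+d$, we get a sequence tending to $+\infty$
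along which $g$ does not decrease. This is impossible, as $g$ is positive and
vanishes at infinity. Therefore $u=\1_{(-\infty,c)}$ almost everywhere for some
$c\in[-\infty,+\infty]$. By~\eqref{edge}, $c$ is finite and $g(\cdot+c)=f$.
Both means being zero, $c=0$.

\subsection*{Proof of Lemma~\ref{L7}}

The three powers in~\eqref{triple} need not all be integrable, so we take the
Fourier transforms one at a time. For $\delta,\omega\in\RR$ put
$$
K_f(a,b;\delta,\omega)=\int_\RR f^a(x+\delta)\,f^b(x)\,e^{i\omega x}\;dx.
$$
This function is holomorphic in $(a,b)$ on the convex domain defined by $\re
a>0$, $\re b>0$ and $\re(a+b)>1/3$, since the integrand is bounded in modulus
by $f^{\re(a+b)}(x+\delta)+f^{\re(a+b)}(x)$.

Let first $a,b>0$ and $s=a+b\in(1/3,2/3)$. Write~\eqref{triple} with the
exponents $a,b,1-s$ and the shifts $\delta,0,\gamma$, multiply it by
$e^{-i\omega\gamma}$ and integrate in $\gamma$. We get
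$$
K_f(a,b;\delta,\omega)\,\varphi_f(1-s,-\omega)
=K_g(a,b;\delta,\omega)\,\varphi_g(1-s,-\omega).
$$
We have $K_f(a,b;0,\omega)=\varphi_f(s,\omega)$, and there is $\omega_1>0$
such that $\varphi_f$ and $\varphi_g$ do not vanish for
$\abs{s-1/2}<\omega_1$ and $\abs\omega<\omega_1$. For such $s$ and $\omega$,
we divide the last identity by its particular case $\delta=0$ and obtain
$$
K_f(a,b;\delta,\omega)\,\varphi_g(a+b,\omega)
=K_g(a,b;\delta,\omega)\,\varphi_f(a+b,\omega).
$$
By analytic continuation, this remains true for $a=1$ and $b=n\geq1$, with any
$\delta\in\RR$ and $\abs\omega<\omega_1$. Multiplying by $e^{i\lambda\delta}$
and integrating in $\delta$, we arrive at
\begin{equation}
\label{bispectrum}
\begin{aligned}
&\varphi_f(1,\lambda)\,\varphi_f(n,\omega-\lambda)\,\varphi_g(n+1,\omega)\\
&\qquad=\varphi_g(1,\lambda)\,\varphi_g(n,\omega-\lambda)\,
\varphi_f(n+1,\omega).
\end{aligned}
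\end{equation}

The probability densities $f^n/\!\int f^n$, $n\geq1$, form a tight family.
Indeed, let $c=\frac12\max f$. For large $T$ we have $f\leq c$ outside
$[-T,T]$, and then
$$
\int_{\abs x>T}f^n\leq c^{n-1}\int_{\abs x>T}f,\qquad\text{while}\qquad
\int_\RR f^n\geq c^{n-1}\int_{\{f>c\}}f.
$$
So their characteristic functions are equicontinuous, and there is
$\omega_0\in(0,\omega_1)$ such that $\varphi_f(n,\omega)\ne0$ for all $n\geq1$
and $\abs\omega<\omega_0$. For the ratios
$R_n=\varphi_g(n,\cdot)/\varphi_f(n,\cdot)$, identity~\eqref{bispectrum} reads
$$
R_{n+1}(\omega)=R_1(\lambda)\,R_n(\omega-\lambda)
$$
whenever the three arguments lie in $(-\omega_0,\omega_0)$. Since $R_1(0)=1$,
the choice $\lambda=0$ gives $R_n=R_1$ for all $n$. The function $R_1$ is
differentiable, and $R_1'(0)=0$ because both means are zero. Differentiating
$R_1(\omega)=R_1(\lambda)\,R_1(\omega-\lambda)$ in $\lambda$ at $\lambda=0$,
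we get $R_1'(\omega)=0$. Hence $R_n=1$ on $(-\omega_0,\omega_0)$ for all $n$,
and the lemma is proved.

\begin{thebibliography}{99}

\bibitem{AB} G.~Averkov and G.~Bianchi, Confirmation of Matheron's conjecture
on the covariogram of a planar convex body, \emph{J. Eur. Math. Soc.}
\textbf{11} (2009), 1187--1202.

\bibitem{AD} J.~Awan and J.~Dong, Log-concave and multivariate canonical noise
distributions for differential privacy, arXiv:2206.04572 (2022).

\bibitem{DN} S.~Dachian and I.~Negri, On compound Poisson processes arising in
change-point type statistical models as limiting likelihood ratios,
\emph{Stat. Inference Stoch. Process.} \textbf{14} (2011), 255--271;
arXiv:1007.2758.

\bibitem{GKN} A.~Gushchin, N.~Kordzakhia and A.~Novikov, Translation invariant
statistical experiments with independent increments, \emph{Stat. Inference
Stoch. Process.} \textbf{21} (2018), 363--383.

\bibitem{IKh} I.~A.~Ibragimov and R.~Z.~Khasminskii, \emph{Statistical
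Estimation. Asymptotic Theory}, Springer, New York, 1981.

\bibitem{JK} P.~Jaming and M.~N.~Kolountzakis, Reconstruction of functions
from their triple correlations, \emph{New York J. Math.} \textbf{9} (2003),
149--164.

\bibitem{KQ} H.~L.~Koul and L.~Qian, Asymptotics of maximum likelihood
estimator in a two-phase linear regression model, \emph{J. Statist. Plann.
Inference} \textbf{108} (2002), 99--119.

\bibitem{MM} L.~Modica and S.~Mortola, Un esempio di $\Gamma^-$-convergenza,
\emph{Boll. Un. Mat. Ital. B (5)} \textbf{14} (1977), 285--299.

\bibitem{NO} F.~Nielsen and K.~Okamura, On $f$-divergences between Cauchy
distributions, arXiv:2101.12459 (2021).

\bibitem{RS} J.~Rosenblatt and P.~D.~Seymour, The structure of homometric
sets, \emph{SIAM J. Algebraic Discrete Methods} \textbf{3} (1982), 343--350.

\bibitem{Tor} E.~N.~Torgersen, Comparison of translation experiments,
\emph{Ann. Math. Statist.} \textbf{43} (1972), 1383--1399.

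\end{thebibliography}

\end{document}
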